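# Two Parameters per Variable: A Sharp Threshold for the Local Minima of Stochastic Relaxations based on the Exponential Family

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic relaxation minimizes a function of $n$ binary variables by minimizing its expected value over a statistical model. For exponential families with monomial sufficient statistics, Malagò, Matteucci and Pistone proved that all stationary points are saddles, and that there are none if the model contains every interaction of the function. Their theorem leaves out the local minima on the boundary of the model, and its hypothesis on the interactions can require $2^n-1$ parameters. We extend the theorem to the closure of the model and show that the worst-case number of local minima has a sharp threshold at $2n$ parameters. For every model with $(2-\varepsilon)n$ monomials, some function produces exponentially many strict local minima. In contrast, there is a single model with $(2+\varepsilon)n$ monomials on which every function produces at most $2^{O(1/\varepsilon^3)}$ of them, independently of $n$. Almost every choice of monomials has this property. The main step is a bound on the independence number of the graph of the polytope of a random linear code.

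**Categories and Subject Descriptors**

G.1.6 [Mathematics of Computing]: Optimization; G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms**

Theory

**Keywords**

Stochastic Relaxation, Exponential Family, Local Minima, Marginal Polytope, Minimal Codewords

## 1. INTRODUCTION

An Estimation of Distribution Algorithm (EDA) searches for the minimum of a fitness function $f$ by updating a probability distribution within a statistical model. It is therefore natural to study the landscape of $p\mapsto\mathbb E_p[f]$ over the model, which is known as the stochastic relaxation of $f$. A larger model is expected to give fewer local minima. This paper asks how large the model has to be.

Our starting point is the main theorem of Malagò, Matteucci and Pistone [16, Theorem 14]. It concerns exponential families on $n$ binary variables whose sufficient statistics are monomials. After expressing stationarity through covariances, it makes two assertions about a non-constant $f$:

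- if $f$ is a linear combination of the sufficient statistics, the gradient of $\mathbb E_\theta[f]$ never vanishes;
- in general, every stationary point is a saddle.

The first assertion covers all functions only when the model is saturated, with $2^n-1$ parameters. The second holds for every model, but it refers only to strictly positive distributions.

**Example (Independence model)** Take the $n$ variables $X_i\in\{+1,-1\}$ as sufficient statistics, and let $f=X_1\cdots X_n$. In terms of $\eta_i=\mathbb E[X_i]$, the relaxed function is $\eta_1\cdots\eta_n$ on $[-1,1]^n$. All its interior stationary points are saddles, yet it has $2^{n-1}$ strict local minima at the vertices. A small perturbation of $f$ makes all but one of them non-global.

We therefore work on the closure of the model, and we make no assumption on the interactions of $f$. Let $\Lambda(n,k)$ be the least $L$ for which some model with $k$ monomials, separating the points of the search space, gives at most $L$ strict local minima for **every** $f$. Our main result, Theorem 11, gives the following bounds, with absolute constants.

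| Number of parameters | Lower bound on $\log_2\Lambda$ | Upper bound on $\log_2\Lambda$ |
|---|---|---|
| $n\le k\le 2n$ | $\lfloor(2n-k)/2\rfloor$ | $2n-k+O(n^{3/4})$ |
| $k=2n$ | $\Omega(\log^2 n)$ | $O(n^{3/4})$ |
| $k=(2+\varepsilon)n$, with $n^{-1/2}\le\varepsilon\le1$ | $\lfloor c\log^2(1/\varepsilon)\rfloor$ | $O(\varepsilon^{-3})$ |

Thus $\Lambda$ is exponential in $n$ exactly when $\limsup k/n<2$, and bounded exactly when $\liminf k/n>2$. The upper bounds are achieved by adding random monomials to the independence model, before $f$ is known. They also bound the number of connected components of every sublevel set and, when $f$ has distinct values, the number of all local minima.

The earlier positive results that we know relate the model to the function. Zhang [20] showed that local optima are stable for the limit model of the univariate algorithm UMDA, and that a factorization matching an additively decomposable function makes the non-global ones unstable. Malagò and Pistone [17] extended the natural gradient flow to the boundary in certain cases. In reinforcement learning, the same relaxation appears as the expected reward of a log-linear policy, and it can have exponentially many local optima [7]. Mei et al. [18] prove global convergence under conditions that include preservation of the order of the rewards, or of the optimal action. Caramanis et al. [6] obtain a benign regularized landscape with polynomially many parameters when the cost is linear in the features of a solution. These results do not bound the number of local minima of arbitrary functions on one small model.

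Our proof reduces the problem to the graph of the marginal polytope. In a related spirit, Newton polytopes are used in [9, 19] to bound the number of components on which a signomial is negative. Here the marginal polytope is the convex hull of a binary linear code, and its edges correspond to minimal codewords, see [4, 12]. Its graph is complete for the full pairwise model [5, 10] and for intersecting codes [8, 13].

The ratio $k/n=2$ is already known as a threshold for the *density* of such graphs, from the work of Ashikhmin and Barg [2] on random linear codes, and of Kaibel and Remshagen [11] on random 0/1 polytopes, see also [3]. A statement about every $f$ depends instead on the *independence number*. Density does not give a constant bound on it, because just above the threshold each vertex still has exponentially many non-neighbors. That constant bound is our main contribution.

Section 2 fixes the notation, and Section 3 collects elementary facts on the closure of the model. Section 4 extends the theorem of [16] to the closure. Section 5 establishes the threshold, and Section 6 discusses what remains open. Two counting arguments are given in the appendix.

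## 2. STOCHASTIC RELAXATION

We write the search space additively, as $\Omega=\mathbb F_2^n$, with standard basis $e_1,\dots,e_n$. The harmonic encoding is $X_i(x)=(-1)^{x_i}$, and the monomial with exponent $\alpha\in\mathbb F_2^n$ is
$$X^\alpha(x)=(-1)^{\alpha\cdot x}.$$
Every function $f:\Omega\to\mathbb R$ is a linear combination of monomials. We denote the point mass at $x$ by $\delta_x$.

**Definition 1.** *A* model with $k$ parameters *is a list $M=(\alpha_1,\dots,\alpha_k)$ that spans $\mathbb F_2^n$. Its sufficient statistics are $T_l=X^{\alpha_l}$, and its exponential family $\mathcal E$ consists of the densities*
$$p(x;\theta)=\exp\big(\theta\cdot T(x)-\psi(\theta)\big),\qquad\theta\in\mathbb R^k,$$
*where $\psi$ is the normalizing term. The* stochastic relaxation *of $f$ is the function $F(p)=\mathbb E_p[f]$ on the closure $\overline{\mathcal E}$ of $\mathcal E$ in the probability simplex.*

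The spanning condition says that $T$ is injective. It holds whenever the $X_i$ are among the statistics, as in [16, Theorem 13]. We allow zero and repeated entries in $M$, since they do not change $\mathcal E$.

Local minima of $F$ are always relative to $\overline{\mathcal E}$. A local minimum $p$ is *strict* if $F(q)>F(p)$ for all other $q$ near $p$. A *sublevel set* is a set $\{p\in\overline{\mathcal E}:F(p)\le c\}$.

**Example (Random model)** For $k\ge n$, the *random model* with $k$ parameters consists of $e_1,\dots,e_n$ and $k-n$ independent uniform vectors of $\mathbb F_2^n$.

## 3. PROPERTIES OF THE EXPONENTIAL FAMILY

The facts in this section are standard, cf. [16, Section 3.1] and [4, 12]. We prove them in the form needed later.

### 3.1 Extended Exponential Family

For a density $p$ and $\tau\in\mathbb R^k$, let $p^\tau$ be the density proportional to $p\,e^{\tau\cdot T}$.

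**Proposition 2.** *Let $p\in\overline{\mathcal E}$ and $\tau\in\mathbb R^k$. Then $\overline{\mathcal E}$ contains*

*(i) the density $p^\tau$;*

*(ii) the density $p$ conditioned on the set of maximizers of $\tau\cdot T$ in $\operatorname{Supp}p$;*

*(iii) every mixture of $p(\cdot\mid T_l=1)$ and $p(\cdot\mid T_l=-1)$, if $T_l$ is not constant on $\operatorname{Supp}p$.*

PROOF. The map $p\mapsto p^\tau$ is continuous on the simplex and preserves $\mathcal E$, which gives (i). For (ii), let $r\to+\infty$ in $p^{r\tau}$. For (iii), let $\tau_l$ range over $\mathbb R$ with the other coordinates of $\tau$ equal to zero, and take the closure. □

Taking $p$ uniform and $\tau=T(x)$ in (ii) shows that every $\delta_x$ lies in $\overline{\mathcal E}$.

### 3.2 Graph of the Marginal Polytope

The marginal polytope is the convex hull of $T(\Omega)$. For $z\in\Omega$, put
$$\sigma(z)=\{l:\alpha_l\cdot z=1\}.$$
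This is the support of the codeword $(\alpha_l\cdot z)_{l\le k}$. The map $\sigma$ is injective and turns sums into symmetric differences.

**Definition 3.** *A* witness *for a nonzero $z\in\Omega$ is a vector $d\notin\{0,z\}$ with $\sigma(d)\subseteq\sigma(z)$. A nonzero vector without a witness is* minimal. *Two points $x,y$ are* adjacent *if $x+y$ is minimal. A set of pairwise non-adjacent points is* independent, *and $a(M)$ denotes the largest size of an independent set.*

If $d$ is a witness for $z$, then so is $z+d$, and $\sigma(z)$ is the disjoint union of $\sigma(d)$ and $\sigma(z+d)$. A witness with the smallest $|\sigma(d)|$ is itself minimal.

**Proposition 4.** *Let $x\ne y$.*

*(i) If $x$ and $y$ are adjacent, then $[T(x),T(y)]$ is an edge of the marginal polytope, and all mixtures of $\delta_x$ and $\delta_y$ lie in $\overline{\mathcal E}$.*

*(ii) If $d$ is a witness for $x+y$, then $[T(x),T(y)]$ is not an edge, and*
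$$p(x)\,p(y)=p(x+d)\,p(y+d)\qquad\text{for all }p\in\overline{\mathcal E}.\tag{1}$$

PROOF. (i) Let $\tau_l=T_l(x)$ for $l\notin\sigma(x+y)$, and $\tau_l=0$ otherwise. The maximizers of $\tau\cdot T$ are the points $x+d$ with $\sigma(d)\subseteq\sigma(x+y)$, that is, $x$ and $y$. So the segment is an edge. By Proposition 2(ii) the uniform density on $\{x,y\}$ is in $\overline{\mathcal E}$, and Proposition 2(iii) gives the other mixtures.

(ii) We have $T(x)+T(y)=T(x+d)+T(y+d)$. Indeed, adding $d$ changes no coordinate outside $\sigma(d)$, and both sides vanish in the coordinates in $\sigma(d)$. Hence a face containing $T(x)$ and $T(y)$ contains two more vertices of the cube $[-1,1]^k$, so it is not an edge. The same identity gives (1) on $\mathcal E$, and continuity extends it to $\overline{\mathcal E}$. □

## 4. LOCAL MINIMA OF THE STOCHASTIC RELAXATION

For non-constant $f$ and densities with full support, part (i) of the next theorem is the saddle point assertion of [16, Theorem 14]. The other parts describe the boundary.

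**Theorem 5.** *Let $M$ be any model and $f$ any function on $\Omega$.*

*(i) If $p$ is a local minimum or a local maximum of $F$, then $f$ is constant on $\operatorname{Supp}p$.*

*(ii) Every $p\in\overline{\mathcal E}$ is joined to a point mass by at most $n$ segments in $\overline{\mathcal E}$ along which $F$ does not increase.*

*(iii) The strict local minima of $F$ are exactly the $\delta_x$ such that $f(x)<f(y)$ for all $y$ adjacent to $x$. If $f$ is injective, there are no other local minima.*

*(iv) $F$ has at most $a(M)$ strict local minima, and each sublevel set has at most $a(M)$ path components. For some injective $f$, there are exactly $a(M)$ local minima.*

PROOF. (i) Put $u_l=\tanh\tau_l$. Since $e^{\tau_lT_l}=(1+u_lT_l)\cosh\tau_l$, the difference $F(p^\tau)-F(p)$ has the sign of
$$Q(u)=\sum_{x}\big(f(x)-F(p)\big)\,p(x)\prod_{l=1}^k\big(1+u_lT_l(x)\big).$$
Thus $Q$ does not change sign on a small cube centered at $0$. As $Q$ is affine in each variable, its average on that cube is $Q(0)=0$. So $Q$ vanishes on the cube, and hence identically. By injectivity of $T$, evaluation at $u=T(x)$ gives $2^k(f(x)-F(p))\,p(x)=0$.

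(ii) If $p$ is not a point mass, some $T_l$ is non-constant on its support. Then $p$ is in the relative interior of the segment of Proposition 2(iii). The function $F$ is affine on this segment, so we can move to an endpoint without increasing $F$. This lowers the dimension of the affine hull of the support over $\mathbb F_2$. After at most $n$ moves we reach a point mass.

(iii) By (ii), a strict local minimum is a point mass $\delta_x$. By Proposition 4(i), it satisfies the stated inequalities.

Conversely, suppose $f(y)\ge f(x)+g$ for all neighbors $y$ of $x$, where $g>0$. Let $p\in\overline{\mathcal E}$ have $0<p(x)<1$. Put $\xi=(1-p(x))/p(x)$, and let $\nu$ be the mass that $p$ gives to the neighbors of $x$. If $y\ne x$ is not a neighbor, choose a minimal witness $d$ for $x+y$. Then $x+d$ is a neighbor of $x$ and $y+d\ne x$, so (1) gives $p(y)\le\nu\xi$. In particular $\nu>0$, and
$$F(p)-f(x)\ge\nu\big(g-2^n\xi\,(\max f-\min f)\big).$$
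The right-hand side is positive when $p$ is close to $\delta_x$.

If $f$ is injective, any local minimum is a point mass $\delta_x$ by (i). Proposition 4(i) gives $f(y)\ge f(x)$ for its neighbors, and injectivity makes these inequalities strict.

(iv) By (iii), the strict local minima correspond to an independent set. By (ii), each path component of a sublevel set contains a point mass. Point masses in different components are non-adjacent, by Proposition 4(i). This proves both bounds. For equality, take an injective $f$ whose $a(M)$ smallest values are on a largest independent set. □

This identifies the exact condition that replaces the inclusion of the interactions of $f$ in the model, when the desired conclusion is connectedness of the sublevel sets.

**Corollary 6.** *Let $I$ and $M$ be models. The relaxation based on $M$ has path connected sublevel sets for every $f\in\operatorname{Span}\{X^\alpha:\alpha\in I\}$ if and only if every vector that is minimal for $I$ is minimal for $M$.*

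PROOF. Such an $f$ is a linear function on the marginal polytope of $I$. The vertices of a polytope at which a linear function is at most $c$ induce a connected subgraph, since each has a non-increasing edge path to the optimal face. If the condition holds, Proposition 4 turns these edges into segments in the sublevel set of the relaxation based on $M$. Theorem 5(ii) then gives path connectedness.

Conversely, let $z$ be minimal for $I$ but not for $M$. The minimizers of $f=-\sum_{\alpha\in I,\ \alpha\cdot z=0}X^\alpha$ are $0$ and $z$. By (1), no density in $\overline{\mathcal E}$ has support $\{0,z\}$. The lowest sublevel set is therefore $\{\delta_0,\delta_z\}$. □

## 5. A THRESHOLD AT TWO PARAMETERS PER VARIABLE

By Theorem 5(iv),
$$\Lambda(n,k)=\min\{a(M):M\text{ has }k\text{ parameters}\}.$$
Padding $M$ with zeros shows that $\Lambda$ is non-increasing in $k$.

### 5.1 Large Independent Sets

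**Proposition 7.** *Suppose that $M$ can be split into two sublists, each of rank at most $n-j$, with $j\ge0$. Then $a(M)\ge2^j$. Moreover, some injective $f$ with at most $2n$ monomials gives at least $2^j$ strict local minima.*

PROOF. Choose $j$-dimensional subspaces $D_1$ and $D_2$ in the annihilators of the two sublists, and a linear isomorphism $\varphi:D_1\to D_2$. For nonzero $z\in D_1$, the sets $\sigma(z)$ and $\sigma(\varphi(z))$ are non-empty and disjoint. Hence $z+\varphi(z)$ is nonzero and has $z$ as a witness. So the $j$-dimensional subspace $Y=\{z+\varphi(z):z\in D_1\}$ is an independent set.

Let $\beta_1,\dots,\beta_{n-j}$ be a basis of the annihilator of $Y$. The function
$$f=-\sum_{i=1}^{n-j}X^{\beta_i}+\sum_{i=1}^n2^{-i-1}X_i$$
is injective and takes its $2^j$ smallest values on $Y$. Apply Theorem 5(iii). □

Such splittings exist even slightly above $2n$ parameters. The next proposition is proved in the appendix.

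**Proposition 8.** *Let $n^{-1/2}\le\varepsilon\le2^{-32}$ and $\lambda=\log_2(1/\varepsilon)$. Every model with $k\le(2+\varepsilon)n$ parameters can be split into two sublists, each of rank at most $n-\lfloor\lambda^2/128\rfloor$.*

### 5.2 Independent Sets in Random Models

A direct union bound over independent sets is obstructed by linear relations among their witnesses. We use union bounds only for linearly independent configurations, as Zyablov and Pinsker [21] do in list decoding, and then exploit the relations themselves. For an integer $s\ge3$, consider the following properties of $M$.

**(R1)** Every nonzero $z$ has $|\sigma(z)|\ge k/20$.

**(R2)** Whenever vectors $x_1,\dots,x_s$ and $d_{ij}$, $1\le i<j\le s$, satisfy $\sigma(d_{ij})\subseteq\sigma(x_i+x_j)$, the $d_{ij}$ are linearly dependent modulo $\operatorname{Span}\{x_1,\dots,x_s\}$.

**(R3)** There are no $4s$ linearly independent vectors $a_i,a_i',b_j,b_j'$, $1\le i,j\le s$, such that $\sigma(a_i+b_j)\cap\sigma(a_i'+b_j')=\emptyset$ for all $i,j$.

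**Proposition 9.** *Let $k=(2+\varepsilon)n$ with $\varepsilon>0$, and let $s=2+\lceil7/\varepsilon\rceil$. The random model satisfies (R1), (R2) and (R3) with probability at least $1-12e^{-n/10}$.*

The proof is in the appendix. The next proposition is the central step, and it is deterministic.

**Proposition 10.** *If $M$ satisfies (R1), (R2) and (R3) for some $s\ge5$, then $a(M)<2^{21s^3}$.*

The proof first passes to a subset on which no witness is used often, by the spreadness argument familiar from work on sunflowers [1]. Property (R2) then forces many witnesses to have the form $A(x)+B(y)$. A count in the manner of Kővári, Sós and Turán [14] finally produces a configuration forbidden by (R3).

PROOF. Put
$$\rho=2^{-s(s+1)/2},\qquad\gamma=(\rho/16)^s.$$
Since $s\ge5$, we have $\gamma^{-21}\le2^{21s^3}$. Suppose that $Y$ is an independent set with $|Y|\ge\gamma^{-21}$.

*Step 1: no witness is used often.* For non-empty $Z\subseteq Y$, let $\kappa(Z)$ be the number of indices $l$ such that $T_l$ is constant on $Z$. Choose $Z$ to maximize
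$$|Z|\,\gamma^{-20\kappa(Z)/k}.$$
Comparison with $Y$ gives $|Z|\gamma^{-20}\ge|Y|$, so $\gamma|Z|\ge1$.

Fix $x\in Z$ and $v\ne0$, and let $Z'=\{y\in Z:\sigma(v)\subseteq\sigma(x+y)\}$. Suppose $Z'$ is non-empty. For $l\in\sigma(v)$, the statistic $T_l$ equals $-T_l(x)$ throughout $Z'$. It is therefore constant on $Z'$ but not on $Z$. By (R1), $\kappa(Z')\ge\kappa(Z)+k/20$, and the choice of $Z$ gives
$$|Z'|\le\gamma|Z|.\tag{2}$$

For distinct $x,y\in Z$, choose a witness $d(x,y)=d(y,x)$ for $x+y$. Put $d(x,x)=0$ and $d'(x,y)=x+y+d(x,y)$. Then $\sigma(d(x,y))$ and $\sigma(d'(x,y))$ are disjoint subsets of $\sigma(x+y)$. For all $x\in Z$ and $v\in\Omega$,
$$|\{y\in Z:d(x,y)=v\}|\le\gamma|Z|,\qquad|\{y\in Z:d'(x,y)=v\}|\le\gamma|Z|.\tag{3}$$
For $v\ne0$ this follows from (2). For $v=0$ both sets are $\{x\}$.

*Step 2: many witnesses split additively.* Draw $x_1,\dots,x_s$ independently and uniformly from $Z$. By (R2), every outcome satisfies a relation
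$$\sum_{(i,j)\in K}d(x_i,x_j)+\sum_{i\in H}x_i=0,\tag{4}$$
where $K$ is a non-empty set of pairs $i<j$ and $H\subseteq\{1,\dots,s\}$. There are at most $1/\rho$ choices of $(K,H)$. Hence one fixed relation holds with probability at least $\rho$.

Pick a pair $(i,j)$ in its set $K$. By averaging, we can fix the other $s-2$ points so that (4) still holds with probability at least $\rho$ over $x_i,x_j$. Apart from $d(x_i,x_j)$, each term of (4) depends on at most one of these two points. Thus there are maps $A,B:Z\to\Omega$ for which
$$\Gamma=\{(x,y)\in Z^2:d(x,y)=A(x)+B(y)\}$$
has at least $\rho|Z|^2$ elements. Put $A'(x)=x+A(x)$ and $B'(y)=y+B(y)$. On $\Gamma$ we also have $d'(x,y)=A'(x)+B'(y)$.

*Step 3: a linearly independent configuration.* Let $W$ be a subspace of $\Omega$ and fix $y\in Z$. We claim that
$$\big|\{x:(x,y)\in\Gamma,\ A(x),A'(x)\text{ linearly dependent modulo }W\}\big|\le3|W|\,\gamma|Z|.\tag{5}$$
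Indeed, dependence means that one of $A(x)$, $A'(x)$ and $x=A(x)+A'(x)$ lies in $W$. In the first two cases $d(x,y)\in W+B(y)$ or $d'(x,y)\in W+B'(y)$, and (3) applies. The third case accounts for at most $|W|\le|W|\gamma|Z|$ points. The same bound holds with $x$ fixed, $y$ varying, and $B,B'$ in place of $A,A'$.

Now draw $y,x_1,\dots,x_s$ independently and uniformly from $Z$. By Jensen's inequality, all pairs $(x_i,y)$ lie in $\Gamma$ with probability at least $\rho^s=16^s\gamma$. Apply (5) to each $x_i$, with $W$ spanned by the vectors $A(x_h),A'(x_h)$ for $h<i$. The probability that all pairs lie in $\Gamma$ and the $2s$ vectors $A(x_i),A'(x_i)$ are linearly dependent is at most
$$\sum_{i=1}^s3\cdot4^{i-1}\gamma<4^s\gamma.$$
Hence we can fix $x_1,\dots,x_s$ so that these $2s$ vectors are linearly independent and the set
$$N=\{y:(x_i,y)\in\Gamma\text{ for all }i\}$$
has at least $(16^s-4^s)\gamma|Z|$ elements.

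Choose $y_1,\dots,y_s\in N$ in turn, requiring $B(y_j),B'(y_j)$ to be linearly independent modulo the span $W$ of all $A(x_i),A'(x_i)$ and all $B(y_h),B'(y_h)$ with $h<j$. At each step $\dim W\le4s-2$. By the version of (5) with $x=x_1$ fixed, at most $\frac34 16^s\gamma|Z|$ points of $N$ are excluded. This is less than $|N|$, so the choice is always possible.

The $4s$ vectors $A(x_i),A'(x_i),B(y_j),B'(y_j)$ are now linearly independent. For all $i,j$,
$$\sigma\big(A(x_i)+B(y_j)\big)\cap\sigma\big(A'(x_i)+B'(y_j)\big)=\sigma\big(d(x_i,y_j)\big)\cap\sigma\big(d'(x_i,y_j)\big)=\emptyset.$$
This contradicts (R3). □

### 5.3 The Threshold

Recall that $a(M)$ is the largest number of strict local minima that any function produces on $M$. It also bounds the number of components of every sublevel set.

**Theorem 11.** *There is an absolute constant $C$ such that the following hold.*

*(i) Every model with $k\le2n$ parameters has $a(M)\ge2^{\lfloor(2n-k)/2\rfloor}$.*

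*(ii) If $n^{-1/2}\le\varepsilon\le1$, every model with $k\le(2+\varepsilon)n$ parameters has*
$$a(M)\ge2^{\lfloor(\log_2(1/\varepsilon))^2/1024\rfloor}.$$

*(iii) If $k=(2+\varepsilon)n$ with $0<\varepsilon\le3$, then with probability at least $1-12e^{-n/10}$ the random model has*
$$a(M)\le2^{C/\varepsilon^3}.$$

*(iv) If $n\le k\le2n$, then with probability at least $1-12\exp(-n^{3/4}/10)$ the random model has*
$$a(M)\le2^{\,2n-k+Cn^{3/4}}.$$

PROOF. (i) Split $M$ into two sublists of length at most $\lceil k/2\rceil$ and apply Proposition 7.

(ii) For $\varepsilon>2^{-32}$ the bound is $1$. Otherwise it follows from Propositions 7 and 8.

(iii) The integer $s=2+\lceil7/\varepsilon\rceil$ satisfies $5\le s\le16/\varepsilon$. Propositions 9 and 10 give the bound with the constant $C_0=21\cdot16^3$.

(iv) Put $h=\lceil n^{3/4}\rceil$ and $n'=k-n-h$, so that $n-n'=2n-k+h$. If $n'<h$, then $a(M)\le2^n\le2^{2n-k+2h}$.

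Otherwise, let $\Omega'$ be the span of $e_1,\dots,e_{n'}$. Let $M'$ consist of these $n'$ vectors and the $k-n$ random vectors, all restricted to the first $n'$ coordinates. This is the random model on $n'$ variables with $2n'+h$ parameters, and $n^{-1/4}\le h/n'\le1$. By (iii), $a(M')\le2^{C_0n^{3/4}}$ with probability at least $1-12e^{-h/10}$.

Suppose $z\in\Omega'$ has a witness $d$ for $M$. Since $M$ contains $e_i$ for all $i>n'$, we have $d\in\Omega'$, and $d$ is also a witness for $M'$. An independent set for $M$ therefore meets each coset of $\Omega'$ in at most $a(M')$ points. Hence
$$a(M)\le2^{2n-k+h}\,a(M').$$
Since $h\le2n^{3/4}$, the constant $C=C_0+4$ suffices in all cases. □

**Corollary 12.** *Let $k=k(n)\ge n$.*

*(i) $\Lambda(n,k)$ is bounded if and only if $\liminf k/n>2$.*

*(ii) $\Lambda(n,k)\ge2^{cn}$ for some $c>0$ and all large $n$ if and only if $\limsup k/n<2$.*

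PROOF. If $\liminf k/n>2$, use Theorem 11(iii) and monotonicity in $k$. Otherwise $k\le(2+\varepsilon_n)n$ along a subsequence, with $n^{-1/2}\le\varepsilon_n\to0$, and Theorem 11(ii) shows that $\Lambda$ is unbounded.

If $\limsup k/n<2$, use Theorem 11(i). Otherwise $k\ge2n-o(n)$ along a subsequence, on which Theorem 11(iv) and monotonicity give $\Lambda=2^{o(n)}$. □

**Remark (A single local minimum)** The equality $a(M)=1$ says that no two nonzero codewords have disjoint supports, that is, the code is intersecting. Under $k$ independent uniform exponents, two given distinct nonzero vectors have disjoint supports with probability $(3/4)^k$, and $4^n(3/4)^k\to0$ for $k\ge4.82n$. This is the classical existence argument for intersecting codes. It is also known that they require $k\ge3.52n$ for large $n$, see [8, 13].

By Theorem 5, there is therefore a model with about $4.82n$ parameters on which every injective function has exactly one local minimum. Theorem 11 shows that the number of local minima becomes bounded well before it can become one.

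**Remark (Order of the interactions)** Monomials of high degree cannot be avoided. Suppose all monomials have degree at most $m$, and join two variables if they occur in a common monomial. This graph has average degree at most $km^2/n$. By Turán's theorem, there is a set $J$ of at least $n^2/(n+km^2)$ variables, no two of them joined. The sets $\sigma(e_i)$, $i\in J$, are pairwise disjoint, so the vectors of even weight supported on $J$ form an independent set. Hence
$$a(M)\ge2^{\,n^2/(n+km^2)-1}.$$
A bounded number of local minima with $k=O(n)$ thus requires degree at least of order $\sqrt n$.

## 6. DISCUSSION AND FUTURE DIRECTIONS OF RESEARCH

Matching the interactions of $f$ is not needed to control the local minima of its relaxation. Slightly more than two monomials per variable, chosen without knowledge of $f$, leave a bounded number of strict local minima for all functions at once, and the constant two is optimal. Stationary points cannot be removed in the same way: if $\alpha\ne0$ is missing from $M$, the uniform density is stationary for $f=X^\alpha$.

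Our results concern the landscape. They give no efficient sampler for the random model, and they do not imply that natural gradient descent or any particular EDA finds a global minimum. For functions with ties, we bound strict local minima and components of sublevel sets, but not the non-strict local minima that plateaus may create.

Two quantitative gaps remain. For $k\le(2-\varepsilon)n$, our bounds on $\log\Lambda$ differ asymptotically by a factor of two. Above the threshold, the dependence of $\Lambda$ on $1/\varepsilon$ is superpolynomial and at most exponential in $\varepsilon^{-3}$. It would also be useful to have explicit models that reach the threshold.

## APPENDIX

## A. PROOFS

### Proof of Proposition 8

We pass repeatedly to a residual code, and bound its minimum distance by the arguments of Plotkin and Hamming [15].

Pad $M$ with zeros if necessary, so that $2n\le k\le(2+\varepsilon)n$. Put $j=\lfloor\lambda^2/128\rfloor$. Since $\varepsilon^2n\ge1$ and $\lambda\ge32$,
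$$\varepsilon n\ge2^\lambda\ge\lambda^2\ge j.$$

We construct sublists $M=M_0\supset M_1\supset\dots\supset M_j$, with $M_i$ of rank $n-i$. The code $\{(\alpha\cdot z)_{\alpha\in M_i}:z\in\Omega\}$ has dimension $n-i\ge n/2$, length $N_i=|M_i|$, and redundancy $\Delta_i=N_i-(n-i)$. Take a nonzero word of least weight $w_i$, and delete its support from $M_i$ to obtain $M_{i+1}$. No other nonzero word is supported in the deleted positions. So the rank drops by exactly one, and
$$\Delta_{i+1}=\Delta_i-w_i+1.$$

We show by induction that
$$\Delta_i\ge\tfrac14\sqrt\varepsilon\,n\,(1-16/\lambda)^i\qquad(0\le i\le j).\tag{6}$$
Since $1-16/\lambda\ge2^{-32/\lambda}$, the right-hand side is at least $\varepsilon n\,2^{\lambda/4-2}\ge3\varepsilon n$. The case $i=0$ holds because $\Delta_0\ge n$. Assume (6) for some $i<j$.

Suppose first that $\Delta_i>\sqrt\varepsilon\,n$. The words vanishing on $n-i-2$ fixed positions contain a two-dimensional subspace. Each of the remaining $\Delta_i+2$ positions is nonzero in at most two of its three nonzero words. Hence $w_i\le2(\Delta_i+2)/3$, and $\Delta_{i+1}\ge(\Delta_i-1)/3\ge\Delta_i/4$. This gives (6) for $i+1$.

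Suppose instead that $\Delta_i\le\sqrt\varepsilon\,n$. Put $r=\lceil4\Delta_i/\lambda\rceil$. As $\Delta_i\ge\lambda$, we have $r\le8\Delta_i/\lambda\le\Delta_i$. Therefore $N_i/r\ge2^{\lambda/2-1}>2^{\lambda/4}$, and
$$\binom{N_i}{r}\ge(N_i/r)^r>2^{\Delta_i}.$$
Two distinct vectors of weight $r$ thus lie in the same coset of the code. Hence $w_i\le2r\le16\Delta_i/\lambda$, which again gives (6) for $i+1$.

Finally, $M_j$ has rank $n-j$, and its complement in $M$ has length
$$k-(n-j)-\Delta_j\le n+j-2\varepsilon n\le n-j.\qquad\square$$

### Proof of Proposition 9

First let all of $\alpha_1,\dots,\alpha_k$ be independent and uniform. The three properties make sense whether or not this list spans.

*(R1).* For $z\ne0$, the size $|\sigma(z)|$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality and a union bound, (R1) fails with probability at most
$$2^n\exp\big(-2(9/20)^2k\big)\le2^ne^{-0.81n}\le e^{-n/10}.$$

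*(R2).* Fix $x_1,\dots,x_s$, and vectors $d_{ij}$ that are linearly independent modulo their span. Let $\alpha$ be uniform. Conditionally on the bits $\alpha\cdot x_i$, the bits $\alpha\cdot d_{ij}$ are independent and uniform. At least
$$\binom s2-\frac{s^2}4=\frac{s(s-2)}4$$
pairs satisfy $\alpha\cdot x_i=\alpha\cdot x_j$, and for each of them the inclusion in (R2) requires $\alpha\cdot d_{ij}=0$. So all inclusions hold with probability at most $2^{-ks(s-2)/4}$. There are at most $2^{ns(s+1)/2}$ choices of the vectors. Hence (R2) fails with probability at most
$$2^{ns(s+1)/2-ks(s-2)/4}=2^{(ns/4)(6-\varepsilon(s-2))}\le2^{-3n/4}.$$

*(R3).* Fix $4s$ linearly independent vectors, and let $\alpha$ be uniform. The pairs
$$u_i=(\alpha\cdot a_i,\ \alpha\cdot a_i'),\qquad v_j=(1+\alpha\cdot b_j,\ 1+\alpha\cdot b_j')$$
are independent and uniform in $\mathbb F_2^2$. The disjointness in (R3) requires $u_i\ne v_j$ for all $i,j$. Then some $U\subseteq\mathbb F_2^2$ contains every $u_i$ and no $v_j$. This has probability at most
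$$\sum_{U}\Big(\frac{|U|}4\Big)^s\Big(1-\frac{|U|}4\Big)^s\le16\cdot4^{-s}.$$
Hence (R3) fails with probability at most
$$2^{4sn+(4-2s)k}=2^{n(8-2\varepsilon(s-2))}\le2^{-6n}.$$

The total probability of failure is at most $3e^{-n/10}$. The vectors $\alpha_1,\dots,\alpha_n$ form a basis with probability $\prod_{i=1}^n(1-2^{-i})>1/4$. Conditionally on this event, the probability of failure is at most $12e^{-n/10}$. The linear automorphism that sends this basis to $e_1,\dots,e_n$ leaves the remaining vectors independent and uniform, and it preserves (R1), (R2) and (R3). The resulting list has the law of the random model. □
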